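# ONE EXTRA INSTRUMENT: GENERIC IDENTIFICATION AND ORACLE RATES FOR ADDITIVE NONPARAMETRIC IV MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An additive model with $q$ endogenous regressors, each of dimension $d$, would seem to need $qd$ instruments. Suppose that each regressor depends on continuous instruments through an unknown smooth $d$-dimensional index. We show that $d+1$ instruments generically separate the components, for every $q$, whereas $d$ instruments can fail for all one-to-one indices. The separation is stable in $L^2$ on compact subsets of the index ranges. In the mean IV model, under smoothness, entropy and tail conditions, each component can therefore be estimated at the rate set by its own modulus of continuity, however ill-posed the others are. We also allow ordinary smooth first-stage errors whose law varies smoothly with the instruments, for components compactly supported in the index ranges. The null space is then finite dimensional. When it is trivial, a component with smoothness $s_j$ and ill-posedness $a_j$ is estimated at the one-component minimax rate $n^{-s_j/(2s_j+2a_j+d)}$. These rates extend to quantile IV regression under global identification and density conditions, if $s_j>d$ and $s_j\ge a_j+d/2$ for all $j$. With additive Gaussian first-stage errors, $d+1$ instruments generically identify mean models containing all interactions up to order $d$ among any number of regressors.

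KEYWORDS: Additive models, order condition, link condition, modulus of continuity, oracle rate, nonparametric quantile IV regression.

JEL Classification: C13, C14, C26.

## 1 Introduction

Structural equations with several endogenous variables are often given the additive form

$$Y_0=\mu_0+h_{01}(Y_1)+\cdots+h_{0q}(Y_q)+U, \tag{1.1}$$

where each $Y_j\in\mathbb R^d$ is endogenous and the functions $h_{0j}$ are unknown. The instruments $X\in\mathbb R^{d_x}$ satisfy either $E[U|X]=0$ (the *mean model*) or $\Pr(U\le0|X)=\gamma$ (the *quantile model*). With exogenous regressors, additivity removes the curse of dimensionality (Stone, 1985). Each component can even be estimated as fast as if the others were known (Horowitz and Mammen, 2004; Wahl, 2014). We ask how many instruments (1.1) requires, and whether this oracle property survives endogeneity.

Chen and Pouzo (hereafter CP, 2008, Section 6.1) study the quantile model with $q=2$ and $d_x\ge d$. They assume identification, independence of $Y_1$ and $Y_2$, and a *joint link condition*, which prescribes the ill-posedness of the operator acting on the sum of the components. Their rate is governed by the less smooth component. Link conditions or their analogues are also hypotheses in Hall and Horowitz (2005), Horowitz and Lee (2007), Chen and Reiss (2011), Chen and Christensen (2018) and Meunier et al. (2024). In an additive model, a joint link condition assumes that the reduced forms of different components cannot cancel. That is the point at issue.

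For an unrestricted function and a linear Gaussian first stage, identification requires as many instruments as regressors (Newey and Powell, 2003). Huang, Khalil and Yıldız (2019) and Caetano and Escanciano (2021) obtain identification with fewer instruments from other restrictions, such as separability in covariates that shift the first stage. We know of no order condition for (1.1) that is free of $q$, and of no componentwise oracle rates for it.

Our first result is such an order condition. Suppose that the law of $Y_j$ given $X$ depends on $X$ through a smooth index $\pi_j(X)\in\mathbb R^d$. If $d_x\ge d+1$, then for almost every polynomial perturbation of the indices the reduced forms of the components cannot cancel. Thus two instruments serve any number of scalar regressors. If $d_x\le d$ and the first-stage errors are Laplace, cancellation occurs for all one-to-one indices of full rank. We also prove a version for models with interactions.

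Second, the separation adds no ill-posedness. For the same generic indices and compact sets $K_j$ in their ranges,

$$\sum_{j=1}^q\inf_{c\in\mathbb R}\|g_j-c\|_{L^2(K_j)}\le C\Big\|\sum_{j=1}^q g_j\circ\pi_j\Big\|_{L^2}. \tag{1.2}$$

The method extends to heteroskedastic ordinary smooth first stages, which have no index structure. For compactly supported components, it shows that injectivity implies the joint link condition.

Third, we construct a minimum distance estimator that does not use knowledge of the first stage. Under the conditions of Sections 5 and 6 it attains the oracle rate for each component. The regressors need not be independent.

Several ideas are borrowed. Counting derivatives to rule out superpositions goes back to Hilbert's thirteenth problem and Ostrowski (1920). Gromov (1986, Section 2.3.8) inverts generic differential operators by differential operators. For $d=1$, identities $\sum_jg_j\circ\pi_j=0$ are the abelian relations of Blaschke and Bol (1938), and a case of the concurvity of Donnell, Buja and Stuetzle (1994). For $d=1$, inequality (1.2) is also close to closedness results of Vitushkin and Henkin (1967) and Breiman and Friedman (1985). When $d_x<2d$, however, two indices have no joint density, and the usual density conditions for additive regression fail. We then use a visibility argument like that of Tuy (1983) in tomography. Undersmoothing and then projecting is taken from Horowitz and Mammen (2004) and Wahl (2014).

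Section 2 describes the first stages and the estimator. Section 3 treats identification, Section 4 the link condition, and Section 5 convergence rates. Section 6 applies the results to mean and quantile regression, and Section 7 concludes. Appendix A states the cited tools, and Appendices B–D contain the proofs.

Throughout, "smooth" means $C^\infty$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $\mathfrak Fh(\xi)=\int e^{-i\xi'y}h(y)dy$. We write $H^s$ for the $L^2$-Sobolev space on $\mathbb R^d$, and $H^s_K$ for its elements supported in $K$. The empirical $L^2$ norm is $\|\cdot\|_n$, and $\lesssim$ denotes an inequality up to a constant. A vector $V$ is *Laplace* if its characteristic function is $\langle\xi\rangle^{-2}$. In that case $g(t)=E[h(t+V)]$ is inverted by $h=(1-\nabla^2)g$.

## 2 The Model and the Estimator

### 2.1 Two classes of first stages

Write $Y=(Y_1,\dots,Y_q)$, $Z=(Y_0,Y,X)$, $h=(\mu,h_1,\dots,h_q)$ and $h(Y)=\mu+\sum_jh_j(Y_j)$, with $q\geq2$.

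In the mean model, put $\rho(Z,h)=h(Y)-Y_0$ and $W=1$. In the quantile model, put $\rho(Z,h)=1\{Y_0\le h(Y)\}-\gamma$ and $W=f_{U|Y,X}(0|Y,X)$, which we assume bounded. The function $m(x,h)=E[\rho(Z,h)|X=x]$ vanishes at $h_0$. Define

$$T_jh_j=E[Wh_j(Y_j)|X=\cdot],\qquad Th=\mu E[W|X=\cdot]+\sum_jT_jh_j,$$

and $R(\cdot,h)=m(\cdot,h)-T(h-h_0)$. In the mean model $R=0$.

**ASSUMPTION 2.1.** *(i) The $Z_i$ are i.i.d., and $X$ takes values in a bounded open box $\mathcal X$, on which its density is bounded above and away from zero. (ii) Each $\pi_j:\mathbb R^{d_x}\to\mathbb R^d$ is smooth, with Jacobian of rank $d$ on $\overline{\mathcal X}$. (iii) $h_0\in\mathcal H=(-M,M)\times\mathcal H^1\times\cdots\times\mathcal H^q$, with each $\mathcal H^j$ convex.*

Fix compact sets $K_j\subset\pi_j(\mathcal X)$ with nonempty interiors. We consider two designs. Each has a weak seminorm $|\cdot|_j$ that measures what the instruments reveal about $h_j$ when the other components are known.

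**Design I (index).** The model is the mean model, and the law of $Y_j$ given $X$ depends only on $\pi_j(X)$. Hence $T_jh_j=(S_jh_j)\circ\pi_j$. We assume that $S_j$ can be chosen as a linear map into $H^{r_j}$ that is bounded on $\mathcal H^j$, for some $r_j>d/2$. Put

$$|h_j|_j=\inf_c\|S_jh_j-c\|_{L^2(K_j)}.$$

The index restriction holds whenever $Y_j$ is a function of $\pi_j(X)$ and of unobservables, of any dimension, that are independent of $X$. No lower bound is placed on $S_j$.

**Design II (ordinary smooth errors).** The model is the mean or the quantile model. The function

$$b_j(x,\xi)=E\big[W\exp\{i\xi'(Y_j-\pi_j(X))\}\,\big|\,X=x\big]$$

extends smoothly to $x$ in a neighborhood of $\overline{\mathcal X}$. For some $a_j\ge0$ and all $\alpha,\beta$ it satisfies

$$|\partial_x^\alpha\partial_\xi^\beta b_j|\le C_{\alpha\beta}\langle\xi\rangle^{-a_j-|\beta|},\qquad |b_j|\ge c|\xi|^{-a_j}\ \text{ for large }|\xi|. \tag{2.1}$$

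The set $\mathcal H^j$ is the ball of radius $M$ in $H^{s_j}_{K_j}$, with $s_j>d/2$. Put $r_j=s_j+a_j$ and $|h_j|_j=\|h_j\|_{H^{-a_j}}$.

Design II allows, for example, Laplace or scalar gamma errors whose scale is any smooth positive function of $X$. Fourier inversion gives

$$T_jh_j(x)=(2\pi)^{-d}\int e^{i\xi'\pi_j(x)}b_j(x,\xi)\,\mathfrak Fh_j(\xi)\,d\xi. \tag{2.2}$$

### 2.2 A componentwise minimum distance estimator

In both designs we can write $Th=\Phi g(h)$ and $|h_j|_j=\|\Psi_jg_j(h)\|_{L^2}$. Here $g(h)=(\mu,g_1(h),\dots,g_q(h))$ lies in the Hilbert space $\mathbf G=\mathbb R\times\mathbf G_1\times\cdots\times\mathbf G_q$, and the ingredients are as follows.

| | $\mathbf G_j$ | $g_j(h)$ | $\Phi g$ | $\Psi_jg_j$ |
|---|---|---|---|---|
| Design I | $H^{r_j}$ | $S_jh_j$ | $g_0+\sum_jg_j\circ\pi_j$ | $g_j$ restricted to $K_j$ and centered there |
| Design II | $H^{s_j}_{K_j}$ | $h_j$ | $Tg$ | $(1-\nabla^2)^{-a_j/2}g_j$ |

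The maps $\Psi_j$ are known, while $\Phi$ and $S_j$ are not. Set

$$J_j=\lceil n^{d/(2r_j+d)}\rceil,\qquad\delta_j=\sqrt{J_j/n},\qquad J_0=\min_jJ_j,\qquad\delta_0=\min_j\delta_j.$$

Let $\Pi_j$ project onto the $J_j$ leading left singular vectors of $\Psi_j$. Let $\mathcal F_n$ be a finite set of candidates for $\Phi$, that is, bounded linear maps from $\mathbf G$ to the bounded functions on $\mathcal X$. For $\tilde\Phi\in\mathcal F_n$ and $y\in\mathbb R^n$, define

$$\hat g(y)=\arg\min_{g\in\mathbf G}\big\{\|y-\tilde\Phi g\|_n^2+\delta_0^2\|g\|_{\mathbf G}^2\big\},\qquad A_jy=\Pi_j\Psi_j\hat g_j(y).$$

Put $\bar A_j=A_j/\max\{1,\|A_j\|\}$, where the operator norm is taken from $\|\cdot\|_n$ to $L^2$. Let $p_0=1,p_1,\dots$ be the cosine basis of $L^2(\mathcal X)$, scaled so that $|p_l|\le1$. With $\rho(h)=(\rho(Z_i,h))_{i\le n}$, define

$$Q_n(h)=\sum_{j=1}^q\frac{\max_{\tilde\Phi\in\mathcal F_n}\|\bar A_j\rho(h)\|^2}{\delta_j^2}+\frac1{\delta_0^2}\sum_{l\ge0}2^{-l}\Big(\frac1n\sum_{i=1}^np_l(X_i)\rho(Z_i,h)\Big)^2. \tag{2.3}$$

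The estimator $\hat h$ is any measurable element of $\mathcal H$ with $Q_n(\hat h)\le\inf_{\mathcal H}Q_n+1$.

**Remark 2.1.** In Design I, $\mathcal F_n$ may consist of one map built from estimated indices. One then fits an undersmoothed additive spline to the residuals and makes each fitted component small at its own resolution. The criterion is quadratic in $h$. The last term of (2.3) serves only for the intercept and for consistency in the quantile model.

## 3 Identification

### 3.1 A rank condition

Let $\pi:\mathbb R^{d_x}\to\mathbb R^L$ be smooth, with $d_x\geq d+1$. Let $\mathcal A$ be a family of nonempty subsets of $\{1,\dots,L\}$, each with at most $d$ elements. Consider the functions

$$G(t)=\sum_{A\in\mathcal A}g_A(t_A). \tag{3.1}$$

Model (1.1) is the *block case*: $L=qd$, $\pi=(\pi_1,\dots,\pi_q)$, and $\mathcal A$ consists of the $q$ blocks.

Call $x_0\in\mathcal X$ *resolving* if each $\pi_A$ has full row rank at $x_0$ and there are an integer $N$ and smooth vector functions $c_\alpha$ near $x_0$ such that

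$$(\nabla G)(\pi(x))=\sum_{1\le|\alpha|\le N}c_\alpha(x)\,\partial^\alpha(G\circ\pi)(x) \tag{3.2}$$

near $x_0$, for all smooth $g_A$.

In the block case, take the Jacobian of $\pi_j$ in the first $d+1$ instruments. Let $v_j$ be the vector field whose first $d+1$ entries are its signed $d\times d$ minors and whose other entries are zero. Viewed as a directional derivative, it satisfies $v_j\pi_j=0$. Put $w_{jk}=v_k\pi_j\in\mathbb R^d$. A resolving point is *regular* if

$$\det\big[w_{jk},\,v_jw_{jk},\dots,v_j^{d-1}w_{jk}\big]\ne0\quad\text{there, for all }j\ne k. \tag{3.3}$$

For $d=1$ and $d_x=2$, (3.3) says that no two indices have parallel gradients. We call $\pi$ *regular* if, for every $j$, every nonempty level set of $\pi_j$ in $\mathcal X$ contains a regular point.

**THEOREM 3.1.** *Let $d_x\ge d+1$. There is an integer $D$, depending only on $d$ and $|\mathcal A|$, with the following property. For every smooth $\pi$ and Lebesgue almost every polynomial map $\theta:\mathbb R^{d_x}\to\mathbb R^L$ of degree at most $D$:*

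*(1) almost every point of $\mathcal X$ is resolving for $\pi+\theta$;*

*(2) in the block case, $\pi+\theta$ is regular if it satisfies Assumption 2.1(ii).*

Assumption 2.1(ii) is preserved by small $\theta$. Theorem 3.1 gives the meaning of "generic" in this paper.

**Remark 3.1.** Let $d=1$, $\pi=(x_1,x_2,F(x_1,x_2))$ and $u=\sum_jg_j\circ\pi_j$. Denote derivatives of $F$ by subscripts, suppose $F_1F_2\ne0$, and put $v=F_2\partial_1-F_1\partial_2$. Then

$$v\Big(\frac{\partial_1\partial_2u}{F_1F_2}\Big)=g_3'(F)\;v\Big(\frac{F_{12}}{F_1F_2}\Big).$$

Where the last factor is nonzero, this gives $g_3'$, and then $g_1'$ and $g_2'$, so the point is regular. For $F=x_1(x_1+x_2)$ on $(1,2)^2$ the factor is $-2/F_1^2$, and every point is regular. Nonlinearity alone is not enough: $F=x_1x_2$ fails because $\log F=\log x_1+\log x_2$.

### 3.2 The order condition

**THEOREM 3.2.** *Let Assumption 2.1(i) hold.*

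*(1) Let $\pi$ be regular and satisfy Assumption 2.1(ii), and let the law of each $Y_j$ given $X$ depend only on $\pi_j(X)$. If the $h_j(Y_j)$ are square integrable and $E[h(Y)|X]=0$, then every $E[h_j(Y_j)|X]$ is constant. Hence, if each $Y_j$ separately is $L^2$-complete given $X$, the mean model identifies every component up to a constant.*

*(2) Let $d_x\le d$. For $j=1,2$, let $Y_j=\pi_j(X)+V_j$, where $V_j$ is Laplace and independent of $X$, and $\pi_j$ is smooth, one-to-one and of rank $d_x$ on $\overline{\mathcal X}$. Then for every smooth $u$ on $\mathbb R^{d_x}$ there are $h_1,h_2\in C_c^\infty(\mathbb R^d)$ with $E[h_1(Y_1)|X]=u(X)=-E[h_2(Y_2)|X]$.*

In part (2) with $d_x=d$, each component would be identified on $\pi_j(\mathcal X)$ if the other were known. Jointly, their reduced forms can be shifted by an arbitrary smooth function.

We next allow interactions among $L$ scalar regressors.

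**THEOREM 3.3.** *Let $\mathcal A$ contain all nonempty sets of at most $d$ elements, and let $x_0$ be resolving.*

*(1) If the $g_A$ are continuous and $G\circ\pi=0$ near $x_0$, then $G=0$ on a neighborhood of $\pi(x_0)$ in $\mathbb R^L$.*

*(2) Let Assumption 2.1(i) hold and $Y=\pi(X)+V$, with $V$ nondegenerate Gaussian and independent of $X$. Let $h(y)=\sum_Ah_A(y_A)$, with each $h_A$ measurable and of polynomial growth. If $E[h(Y)|X]=0$, then $h=0$ almost everywhere.*

By Theorem 3.1, part (2) applies to almost every polynomial $\pi$ of degree at most $D$. In contrast, an unrestricted $h$ is never identified in this setting when $\pi$ is polynomial and $d_x<L$. Some nonzero polynomial then vanishes on the range of $\pi$, and every polynomial is the Gaussian convolution of another.

## 4 The Joint Link Condition

Formula (3.2) differentiates the reduced form many times. Used directly, it would add many degrees of ill-posedness. The next theorem shows that none need be added.

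**THEOREM 4.1.** *Let $\pi$ be regular and satisfy Assumption 2.1(ii). For any compact $K_j\subset\pi_j(\mathcal X)$ there is a constant $C$ such that*

$$\sum_{j=1}^q\inf_c\|g_j-c\|_{L^2(K_j)}\le C\Big\|\sum_{j=1}^qg_j\circ\pi_j\Big\|_{L^2(\mathcal X)}$$

*for all $g_j$ that are locally square integrable on $\pi_j(\mathcal X)$.*

For Design II, let $\mathbf E=\mathbb R\times\prod_jH^{-a_j}_{K_j}$ with its Hilbert norm.

**THEOREM 4.2.** *In Design II, let Assumption 2.1 hold and let $\pi$ be regular.*

*(1) The operator $T:\mathbf E\to L^2(\mathcal X)$ is bounded, with finite dimensional null space and closed range. If it is injective on $\mathbf E$, then*

$$\|Th\|_{L^2(\mathcal X)}\asymp|\mu|+\sum_j\|h_j\|_{H^{-a_j}}\qquad\text{for all }h\in\mathbf E. \tag{4.1}$$

*(2) Let $T^\tau$, $\tau\in[0,1]$, be a family of such operators on the same space $\mathbf E$, real analytic in operator norm. If $T^0$ is injective, so is $T^\tau$ for all but finitely many $\tau$.*

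Relation (4.1) plays the role of the joint link condition 6.8(ii) of CP, with a separate degree of ill-posedness for each component.

**COROLLARY 4.1.** *Let Assumption 2.1 hold and let $\pi$ be regular. Let $Y_j=\pi_j(X)+e^{\tau\sigma_j(X)}V_j$, with $\sigma_0,\dots,\sigma_q$ smooth. Consider either*

*(a) the mean model, with $V_j$ Laplace and independent of $X$; or*

*(b) the quantile model, with $U=e^{\tau\sigma_0(X)}\varepsilon$, $(\varepsilon,V_j)$ independent of $X$, $f_\varepsilon(0)>0$, and $V_j$ Laplace given $\varepsilon=0$.*

*Then (4.1) holds with $a_j=2$ for all but finitely many $\tau\in[0,1]$.*

## 5 Convergence Rates

**ASSUMPTION 5.1.** *The class $\{\rho(\cdot,h):h\in\mathcal H\}$ is pointwise measurable. There are $C<\infty$ and $0<\nu<2$ such that: (i) it has an envelope $F$ with $E[e^{F/C}|X]\le2$; (ii) for each $\epsilon\in(0,1]$ it is covered by $\exp(C\epsilon^{-\nu})$ brackets $[f_1,f_2]$ with $\sup_xE[(f_2-f_1)^2|X=x]\le\epsilon^2$.*

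**ASSUMPTION 5.2.** *The set $\mathcal F_n$ is independent of the sample, $\log|\mathcal F_n|\le CJ_0^{1/4}$, and*

$$\min_{\tilde\Phi\in\mathcal F_n}\ \sup_{\|g\|_{\mathbf G}\le1}\ \sup_{x\in\mathcal X}|\tilde\Phi g(x)-\Phi g(x)|=O_P(\delta_0).$$

In Design I with all $r_j>d/2+1$, the elements of $\mathbf G_j$ are Lipschitz. A single candidate then suffices if the indices are estimated from an independent sample with uniform error $O_P(\delta_0)$. In any case, Assumption 5.2 can always be met.

**LEMMA 5.1.** *In each design there are nonrandom sets $\mathcal F_n$, not depending on $\pi_j$, $S_j$ or $b_j$, that satisfy Assumption 5.2.*

**THEOREM 5.1.** *Let Assumptions 2.1, 5.1 and 5.2 hold and let $\pi$ be regular. Consider Design I, or Design II with $T$ injective on $\mathbf E$. Then for every $j$,*

$$|\hat h_j-h_{0j}|_j\le O_P(1)\Big\{n^{-r_j/(2r_j+d)}+\sup_x|R(x,\hat h)|\Big\}. \tag{5.1}$$

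*Moreover, $n^{-1}\sum_ip_l(X_i)m(X_i,\hat h)=O_P(\delta_0)$ for every $l$.*

The corresponding bound in CP involves the error in estimating $m(\cdot,h)$. That is a function of $d_x$ variables, with the smoothness of its roughest component. The leading term in (5.1) involves only $d$ and $r_j$.

## 6 Applications

In this section Assumptions 2.1 and 5.2 hold and $\pi$ is regular. Put $\epsilon_{j,n}=n^{-s_j/(2s_j+2a_j+d)}$.

### 6.1 Additive mean IV regression

For a seminorm $\|\cdot\|_s$ used as a loss, define the modulus of continuity of component $j$ alone:

$$\omega_j(\delta)=\sup\{\|h_j-h_j'\|_s:\ h_j,h_j'\in\mathcal H^j,\ |h_j-h_j'|_j\le\delta\}.$$

**CONDITION 6.1.** *$E[e^{|U|/C_U}|X]\le2$ for a constant $C_U$.*

**PROPOSITION 6.1.** *In the mean model, let Condition 6.1 hold.*

*(1) In Design I, under Assumption 5.1, $\|\hat h_j-h_{0j}\|_s=O_P\big(\omega_j(n^{-r_j/(2r_j+d)})\big)$ for every $j$.*

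*(2) For all $k$, let $Y_k=\pi_k(X)+V_k$, where $V_k$ is independent of $X$ and has exponential tails. Let $\mathcal H^k$ be the ball of radius $M$ in $H^{s_k}$, with $s_k>d/2$. For one given $j$, let $V_j$ be Laplace and let $K_j$ be a box. Use Design I with $r_j=s_j+2$ and $r_k=s_k$ for $k\ne j$. Then, with $a_j=2$,*

$$\inf_c\|\hat h_j-h_{0j}-c\|_{L^2(K_j)}=O_P(\epsilon_{j,n}).$$

*(3) In Design II with $T$ injective on $\mathbf E$, $\|\hat h_j-h_{0j}\|_{L^2}=O_P(\epsilon_{j,n})$ for every $j$.*

*(4) For a fixed law of $(Y,X)$, the bounds in (2) and (3) are uniform over $h_0\in\mathcal H$ and errors satisfying Condition 6.1. For $C_U$ large enough they are minimax optimal, even if that law and all other components are known.*

In (2), the errors $V_k$ with $k\ne j$ may be Gaussian, which makes those components severely ill-posed. Component $j$ keeps its polynomial rate. In (1), the other components need not even be identified.

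### 6.2 Additive quantile IV regression

**CONDITION 6.2.** *(i) Design II holds, $T$ is injective on $\mathbf E$, and $s_j>\max\{a_j,d\}$ for all $j$. (ii) $f_{U|Y,X}(u|y,x)$ is bounded and Lipschitz in $u$, uniformly in $(y,x)$. (iii) Each $f_{Y_j|X}$ is bounded, and $\inf_xf_{U|X}(0|x)>0$.*

**CONDITION 6.3.** *$h_0$ is the only solution of $m(\cdot,h)=0$ in the sup-norm closure of $\mathcal H$.*

Condition 6.3 is the counterpart of CP's global identification condition 6.2(ii). We do not assume that the criterion is locally equivalent to its linearization, as in CP's Assumption 4.1(ii).

**PROPOSITION 6.2.** *In the quantile model, let Condition 6.2 hold.*

*(1) $h_0$ is the only solution of $m(\cdot,h)=0$ in some $L^2$-neighborhood of $h_0$ in $\mathcal H$.*

*(2) If Condition 6.3 also holds, then for every $j$,*

$$\|\hat h_j-h_{0j}\|_{L^2}=O_P\Big(\epsilon_{j,n}+\max_k\epsilon_{k,n}^{2s_j/(s_j+a_j)}\Big).$$

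*This is $O_P(\epsilon_{j,n})$ for every $j$ if $s_k\ge a_k+d/2$ for all $k$, or if all pairs $(s_k,a_k)$ are equal.*

Part (1) applies the argument of Chen, Chernozhukov, Lee and Newey (2014) to (4.1).

## 7 Conclusion

For the first stages studied here, the number of instruments that an additive model generically needs depends on the dimension of one component and not on the number of components. One instrument beyond that dimension separates the components without adding ill-posedness.

The results have limits. The number $q$ and the indices are fixed, and we do not bound how the constants grow with $q$ or near nonregular indices. The tuning uses known smoothness, and the candidate sets of Lemma 5.1 are too large for computation. Global identification is assumed in the quantile model. For overlapping interactions we prove identification but not rates.

## A Function Spaces and Cited Inequalities

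**(A1)** Let $K$ be compact, $s>d/2$ and $a\ge0$. The $J$th singular value of the restriction $H^s\to L^2(K)$ is $O(J^{-s/d})$. That of the embedding $H^s_K\to H^{-a}$ is $O(J^{-(s+a)/d})$. On a fixed cube, a ball of $H^s$ has sup-norm entropy $O(\epsilon^{-d/s})$. See Edmunds and Triebel (1996). Hölder's inequality gives

$$\|h\|_{L^2}\le\|h\|_{H^{-a}}^{s/(s+a)}\|h\|_{H^s}^{a/(s+a)}. \tag{A.1}$$

**(A2)** A symbol of order $e$ is a function with $|\partial_t^\alpha\partial_\xi^\beta c|\le C_{\alpha\beta}\langle\xi\rangle^{e-|\beta|}$. The operator

$$\mathrm{Op}(c)h(t)=(2\pi)^{-d}\int e^{i\xi't}c(t,\xi)\mathfrak Fh(\xi)d\xi$$

maps $H^{s+e}$ to $H^s$ for every $s$, with norm controlled by finitely many $C_{\alpha\beta}$.

Let $c_i(t,\xi)$ and $\varphi_i(\xi)$ be finitely many symbols of orders $-a$ and $0$, and put $P_i=\mathrm{Op}(\varphi_i)\mathrm{Op}(c_i)$. Suppose $\sum_i|\varphi_ic_i|^2\gtrsim|\xi|^{-2a}$ for $t$ near $K$ and large $|\xi|$. Then, for smooth $h$ supported in $K$,

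$$\|h\|_{H^{-a}}\lesssim\sum_i\|P_ih\|_{L^2}+\|h\|_{H^{-a-1}}.$$

This follows from the local parametrix of the elliptic operator $\sum_iP_i^*P_i$. See Hörmander (1985, Section 18.1).

**(A3)** For i.i.d. $\zeta_i$ and a class of mean-zero functions with envelope $F$,

$$E\sup_f\Big|\sum_{i\le n}f(\zeta_i)\Big|^2\lesssim n\Big(\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(\epsilon,L^2)}\,d\epsilon\Big)^2.$$

See van der Vaart and Wellner (1996, Theorems 2.14.2 and 2.14.5).

**(A4)** Let the $\zeta_i$ be independent and take a countable class with $Ef(\zeta_i)=0$. Put $S=\sup_f|\sum_if(\zeta_i)|$ and $\sigma^2=\sup_f\sum_iEf^2(\zeta_i)$. For $t\ge2$, with a universal constant,

$$\|S\|_{L^t}\lesssim ES+\sqrt t\,\sigma+t\,\big\|\max_i\sup_f|f(\zeta_i)|\big\|_{L^t}.$$

See Giné, Latała and Zinn (2000, Proposition 3.1).

**(A5)** Let $\phi_i$ be bounded i.i.d. elements of a separable Hilbert space. Let $\lambda_n\to0$ and $n\lambda_n/\log n\to\infty$. With probability approaching one,

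$$E\langle\phi_1,g\rangle^2\le\frac2n\sum_i\langle\phi_i,g\rangle^2+\lambda_n\|g\|^2\quad\text{for all }g.$$

See Rudi, Canas and Rosasco (2013, Lemma 3.6).

## B Identification

For a submersion $\varpi$ and a compactly supported $f$, define the fiber integral $\varpi_*f$ by $\int(\varpi_*f)g=\int f\cdot(g\circ\varpi)$. In local coordinates $(t,z)$ with $t=\varpi(x)$, it integrates $f$ times a Jacobian over $z$. It therefore preserves smoothness, and it is bounded in $L^2$ on functions with a fixed compact support.

**LEMMA B.1.** *Let $N=|\mathcal A|(d+1)$. Let $\mathbf p(x)$ list the derivatives of $\pi$ at $x$, of orders $1$ to $N$, in the first $d+1$ coordinates. There is a nonzero polynomial $\Lambda$ such that $\Lambda(\mathbf p(x))\ne0$ implies that $x$ is resolving and, in the block case, regular.*

PROOF OF LEMMA B.1: Let $\mathbf g$ list the derivatives of orders $1$ to $N$ of all the $g_A$ at $\pi_A(x)$. Its length is $n_1\le|\mathcal A|\{\binom{N+d}{d}-1\}$, and $\nabla G=\mathsf E\mathbf g$ for a constant matrix $\mathsf E$.

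By the chain rule, the derivatives of $G\circ\pi$ of orders $1$ to $N$ in the first $d+1$ coordinates form a vector $\mathsf M(\mathbf p)\mathbf g$, where $\mathsf M$ is a polynomial matrix. The length of this vector is

$$n_2=\binom{N+d+1}{d+1}-1=(|\mathcal A|+1)\binom{N+d}{d}-1>n_1.$$

Treat $\mathbf p$ and $\mathbf g$ as free variables, and let

$$\mathcal Z=\{(\mathbf p,\mathbf g):\mathsf M(\mathbf p)\mathbf g=0,\ \mathsf E\mathbf g\ne0\}.$$

The entry $\partial^\alpha(G\circ\pi)$ equals $\nabla G'\partial^\alpha\pi$ plus terms that contain only lower derivatives of $\pi$. Suppose $\partial_lG\ne0$. The Jacobian of $\mathsf M(\mathbf p)\mathbf g$ with respect to the derivatives of the $l$th coordinate of $\pi$ is then triangular, with diagonal entries $\partial_lG$. So $\mathcal Z$ is empty or a manifold of dimension $\dim\mathbf p+n_1-n_2<\dim\mathbf p$. Its projection on $\mathbf p$ is a null set. Therefore $\ker\mathsf M(\mathbf p)\subset\ker\mathsf E$ for almost every $\mathbf p$.

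Let $\Lambda_0$ be a minor of $\mathsf M$ of maximal size among those that are not identically zero. Let $\mathsf M_0$ consist of the corresponding rows. On $\{\Lambda_0\ne0\}$ these rows are a basis of the row space of $\mathsf M$, and $\mathsf C=\mathsf E\mathsf M_0'(\mathsf M_0\mathsf M_0')^{-1}$ is smooth. The kernel inclusion gives $\mathsf C\mathsf M_0=\mathsf E$ almost everywhere on this open set, and hence everywhere on it by continuity. This is (3.2).

To obtain $\Lambda$, multiply $\Lambda_0$ by a maximal minor of the Jacobian of each $\pi_A$ in the first $d+1$ coordinates. In the block case, multiply also by the determinants (3.3), which are polynomials in $\mathbf p$. They are not identically zero. Indeed, in coordinates $(t,z)\in\mathbb R^d\times\mathbb R$, take $\pi_j=t$ and $\pi_k=t-(z,z^2/2!,\dots,z^d/d!)$. Then $v_j=\pm\partial_z$ and $w_{jk}=\pm(1,z,\dots,z^{d-1}/(d-1)!)$, so the determinant is $\pm1$. *Q.E.D.*

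PROOF OF THEOREM 3.1: Take $D=(d+1)(N+1)$. Polynomials of degree at most $D$ match arbitrary values and derivatives up to order $N$ at $d+1$ distinct points. To match them at one point and vanish to that order at the others, multiply a polynomial of degree $N$ by the $(N+1)$th powers of $d$ affine functions.

Write $\pi^\theta=\pi+\theta$, with derivative list $\mathbf p^\theta$. For each $x$, the map $\theta\mapsto\mathbf p^\theta(x)$ is affine and onto. So $\Lambda(\mathbf p^\theta(x))\ne0$ for almost every $\theta$, and Fubini's theorem gives (1).

For (2), suppose that $\pi^\theta$ satisfies Assumption 2.1(ii) and that $\Lambda(\mathbf p^\theta)$ vanishes on a nonempty level set of $\pi_j^\theta$ in $\mathcal X$. This level set is locally a graph over some set $I$ of $d_x-d$ coordinates. It therefore contains points $x^0,\dots,x^d$ whose $I$-coordinates are distinct rational vectors.

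Fix $j$, $I$ and these vectors; there are countably many choices. The points have $d(d+1)$ free coordinates. The map

$$(\theta,x^0,\dots,x^d)\mapsto\Big(\big(\pi_j^\theta(x^i)-\pi_j^\theta(x^0)\big)_{i=1}^d,\ \big(\mathbf p^\theta(x^i)\big)_{i=0}^d\Big)$$

is a submersion by the interpolation property. The set $\{\Lambda=0\}$ is covered by the finitely many smooth hypersurfaces $\{\partial^\beta\Lambda=0,\ \nabla\partial^\beta\Lambda\ne0\}$. Our configuration thus lies in a finite union of manifolds of codimension $d^2+d+1$. These have dimension $\dim\theta-1$, so their projections on $\theta$ are null. Outside all these null sets, every level set contains a point with $\Lambda\ne0$. *Q.E.D.*

PROOF OF THEOREM 3.2: (1) Write $E[h_j(Y_j)|X]=g_j(\pi_j(X))$. The density of $\pi_j(X)$ is locally bounded away from zero on $\pi_j(\mathcal X)$, so $g_j$ is locally square integrable. Absorb $\mu$ into $g_1$ and apply Theorem 4.1, which is proved independently in Appendix C, to all compact $K_j$.

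(2) Each $\pi_j$ embeds a neighborhood of $\overline{\mathcal X}$. So there is $g_j\in C_c^\infty(\mathbb R^d)$ with $g_j\circ\pi_j=u$ on $\mathcal X$. Take $h_1=(1-\nabla^2)g_1$ and $h_2=-(1-\nabla^2)g_2$. *Q.E.D.*

PROOF OF THEOREM 3.3: (1) By (3.2), there are differential operators $\mathcal D_l$ with $\mathcal D_l(G\circ\pi)=(\partial_lG)\circ\pi$ for smooth $G$ of the form (3.1). They can be composed, because $\partial_lG$ is again of that form.

Let $A$ have the largest size among the sets present in $G$, and put $\partial_A=\prod_{l\in A}\partial_l$. This derivative annihilates every other term. Mollifying each term gives

$$\Big(\prod_{l\in A}\mathcal D_l\Big)(G^\epsilon\circ\pi)=(\partial_Ag_A^\epsilon)\circ\pi_A.$$

Near $x_0$, $G^\epsilon\circ\pi\to0$ uniformly, so the left side tends to zero as a distribution. Every test function near $\pi_A(x_0)$ is the fiber integral of one near $x_0$. Hence $\partial_Ag_A=0$ as a distribution on a box around $\pi_A(x_0)$.

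The mixed differences of $g_A$ in all its arguments therefore vanish on that box. So $g_A$ is there a sum of continuous functions of proper subsets of its arguments. Substitute this sum for $g_A$, shrink the neighborhoods, and repeat. After finitely many steps $G$ is constant near $\pi(x_0)$, and the constant is zero.

(2) The function $G(t)=E[h(t+V)]$ has the form (3.1) with real analytic terms. By (1) it vanishes on an open set, and hence everywhere. The Gaussian characteristic function has no zeros, so $h=0$ as a tempered distribution. *Q.E.D.*

## C The Link Condition

For an open box $B$, put

$$\|u\|_{-N,B}=\sup\Big\{\Big|\int u\phi\Big|:\ \phi\in C_c^\infty(B),\ \|\phi\|_{H^N}\le1\Big\}.$$

The next lemma finds, for each direction of oscillation of component $j$, a place where no other component can oscillate in the same way.

**LEMMA C.1.** *Let $x_0$ be regular, and let $B\subset\mathcal X$ be an open box containing it. Fix $j$ and a unit vector $\omega\in\mathbb R^d$. There are a point $x_1\in B$ with $\pi_j(x_1)=\pi_j(x_0)$, a neighborhood $O\subset B$ of $x_1$, and an open cone $\Gamma\ni\omega$ with the following property. For $\chi\in C_c^\infty(O)$, $k\ne j$, an integer $N\ge0$ and smooth $u$,*

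$$\Big|\int\chi\,u\,e^{-i\xi'\pi_j}dx\Big|\le C\langle\xi\rangle^{-d}\sum_{l=0}^{N+d}\|v_k^lu\|_{-N,B}\qquad(\xi\in\Gamma), \tag{C.1}$$

*where $C$ does not depend on $u$ or $\xi$.*

PROOF OF LEMMA C.1: The integral curve $x(\tau)$ of $v_j$ through $x_0$ stays in a level set of $\pi_j$. By (3.3), the function $\tau\mapsto\omega'w_{jk}(x(\tau))$ has a nonzero derivative of some order between $0$ and $d-1$ at $\tau=0$. So it is nonzero for all small $\tau\ne0$, for every $k\ne j$. Let $x_1=x(\tau)$ for such a $\tau$. By continuity, $|\xi'w_{jk}(x)|\ge c|\xi|$ on some $O\times\Gamma$.

For $|\xi|\le1$, (C.1) is immediate. For $|\xi|>1$, use

$$e^{-i\xi'\pi_j}=i(\xi'w_{jk})^{-1}\,v_ke^{-i\xi'\pi_j}$$

and integrate by parts $N+d$ times. The integral becomes

$$\sum_{l\le N+d}\int\chi_l(x,\xi)\,e^{-i\xi'\pi_j}\,v_k^lu\,dx.$$

Each $\chi_l$ is supported in the support of $\chi$, and it and all its $x$-derivatives are $O(|\xi|^{-N-d})$. Thus $\|\chi_le^{-i\xi'\pi_j}\|_{H^N}\lesssim|\xi|^{-d}$. *Q.E.D.*

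PROOF OF THEOREM 4.1: We prove the bound for smooth $g_j$, with the right side restricted to a fixed compact subset of $\mathcal X$. The general case then follows by cutting off and mollifying.

Put $u_k=g_k\circ\pi_k$ and $u=\sum_ku_k$. Fix $j$ and $t_0\in\pi_j(\mathcal X)$. Choose a regular $x_0$ with $\pi_j(x_0)=t_0$. Choose an open box $B\ni x_0$ with closure in $\mathcal X$, such that (3.2) holds near $\overline B$.

*Step 1: a bound that loses derivatives.* By (3.2), $\nabla u_k$ is obtained from $u$ by a differential operator of order $N$ with smooth coefficients. So $\|\nabla u_k\|_{-N,B}\lesssim\|u\|_{L^2(B)}$.

Fix a product bump function $\phi_0\in C_c^\infty(B)$ with integral one. Integrating in one coordinate at a time writes any $\phi\in C_c^\infty(B)$ as

$$\phi=\Big(\int\phi\Big)\phi_0+\operatorname{div}\psi,\qquad\psi\in C_c^\infty(B),\quad\|\psi\|_{H^N}\lesssim\|\phi\|_{H^N}.$$

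With $c_k=\int u_k\phi_0$, it follows that $\|u_k-c_k\|_{-N,B}\lesssim\|u\|_{L^2(B)}$. Also $|\sum_kc_k|=|\int u\phi_0|\lesssim\|u\|_{L^2(B)}$. Replacing each $g_k$ by $g_k-c_k$, we may therefore assume

$$\|u_k\|_{-N,B}\lesssim\|u\|_{L^2(B)}\quad\text{for all }k. \tag{C.2}$$

*Step 2: recovering the derivatives.* By compactness of the unit sphere, finitely many cones $\Gamma_i$ from Lemma C.1 cover $\mathbb R^d\setminus\{0\}$. For each, take $\chi_i\ge0$ supported in the corresponding $O$ and positive at the corresponding $x_1$. Then $\zeta_i=(\pi_j)_*\chi_i$ is positive at $t_0$.

Let $\zeta$ be smooth, equal to one near $t_0$, and compactly supported where all the $\zeta_i$ are positive. Multiply $\chi_i$ by $(\zeta/\zeta_i)\circ\pi_j$, so that $(\pi_j)_*\chi_i=\zeta$ for every $i$. Then

$$\mathfrak F(\zeta g_j)(\xi)=\mathfrak F\big((\pi_j)_*(\chi_iu)\big)(\xi)-\sum_{k\ne j}\int\chi_iu_ke^{-i\xi'\pi_j}dx.$$

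By Plancherel's theorem, the first term on the right has $L^2$ norm $\lesssim\|u\|_{L^2(B)}$. Since $v_ku_k=0$, (C.1) and (C.2) bound the second term on $\Gamma_i$ by $C\langle\xi\rangle^{-d}\|u\|_{L^2(B)}$, which is square integrable. Summing over the cones gives

$$\|\zeta g_j\|_{L^2}\lesssim\|u\|_{L^2(B)}.$$

*Step 3: patching.* Every $t_0\in\pi_j(\mathcal X)$ thus lies in an open ball on which the original $g_j$ is within $C\|u\|_{L^2(B)}$ of a constant in $L^2$. The set $\pi_j(\mathcal X)$ is open and connected, so $K_j$ is covered by finitely many such balls with connected union. The constants attached to two overlapping balls differ by at most a multiple of the norm of $u$ on the two boxes. Hence one constant serves for all the balls. *Q.E.D.*

PROOF OF THEOREM 4.2: (1) Take local coordinates $(t,z)$ with $t=\pi_k(x)$, and cut off outside the chart. For each $z$, (2.2) is an operator $\mathrm{Op}(b_k(\cdot,z,\cdot))$ of order $-a_k$. By (A2) and integration over $z$, $T$ is bounded.

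Since $v_k\pi_k=0$, the function $v_k^lT_kh_k$ has the form (2.2) with $v_k^lb_k$ in place of $b_k$. This symbol has the same order. Applying (A2) with $s=-1$ gives, on small boxes $B$,

$$\|v_k^lT_kh_k\|_{-1,B}\lesssim\|h_k\|_{H^{-a_k-1}}. \tag{C.3}$$

By enlarging the $K_j$ slightly and mollifying, we may take the $h_j$ smooth. Fix $j$, $t_0\in K_j$ and a unit vector $\omega$. Apply Lemma C.1 at a regular point of the level set of $t_0$. Choose $\chi\ge0$ positive at $x_1$. By (2.1), its support can be taken so small that $|b_j(x,\xi)-b_j(x_1,\xi)|\le|b_j(x_1,\xi)|/2$ on it for large $|\xi|$.

Put $\bar b(\cdot,\xi)=(\pi_j)_*(\chi b_j(\cdot,\xi))$. This is a symbol of order $-a_j$, and $|\bar b|\gtrsim|\xi|^{-a_j}$ for $t$ near $t_0$ and large $|\xi|$. Moreover,

$$(\pi_j)_*(\chi T_jh_j)=\mathrm{Op}(\bar b)h_j.$$

Let $\varphi(\xi)$ be a symbol of order zero, supported in $\Gamma$, and equal to one for large $\xi$ in a smaller cone around $\omega$. Substitute $T_jh_j=Th-\mu E[W|X=\cdot]-\sum_{k\ne j}T_kh_k$ and take Fourier transforms. By (C.1) with $N=1$ and by (C.3),

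$$\|\mathrm{Op}(\varphi)\mathrm{Op}(\bar b)h_j\|_{L^2}\lesssim\|Th\|_{L^2}+\kappa(h),\qquad\kappa(h)=|\mu|+\sum_k\|h_k\|_{H^{-a_k-1}}.$$

Finitely many such neighborhoods of pairs $(t_0,\omega)$ cover the product of $K_j$ and the unit sphere. So (A2) yields

$$\|h\|_{\mathbf E}\lesssim\|Th\|_{L^2}+\kappa(h).$$

By Rellich's theorem, every bounded sequence in $\mathbf E$ has a $\kappa$-Cauchy subsequence. The last display then shows that every bounded sequence with $Th\to0$ has a convergent subsequence. Hence $\ker T$ is finite dimensional and $T$ is bounded below on its orthogonal complement. This proves (1).

(2) Fix $\tau_0$ and split $\mathbf E=\ker T^{\tau_0}\oplus\mathbf E_1$. For $\tau$ near $\tau_0$, the $\mathbf E_1$-block of $(T^\tau)^*T^\tau$ is invertible. So $T^\tau$ is injective exactly when the determinant of a finite dimensional Schur complement is nonzero. This determinant is analytic in $\tau$. The set of noninjective parameters is thus locally either finite or everything. Since $[0,1]$ is connected and compact and $T^0$ is injective, that set is finite. *Q.E.D.*

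PROOF OF COROLLARY 4.1: In (a), $b_j=(1+e^{2\tau\sigma_j(x)}|\xi|^2)^{-1}$. In (b), this is multiplied by $f_\varepsilon(0)e^{-\tau\sigma_0(x)}$. Both expressions are holomorphic in $\tau$ and satisfy (2.1) uniformly on a complex neighborhood of $[0,1]$. So $T^\tau$ is analytic.

Suppose $T^0h=0$, and put $g_j=(1-\nabla^2)^{-1}h_j\in L^2$. By Theorem 4.1, $g_j$ is constant on $\pi_j(\mathcal X)$, and hence so is $h_j$. Since $h_j$ has compact support in this open set, $h_j=0$. Then $\mu=0$. Now apply Theorem 4.2. *Q.E.D.*

## D Convergence Rates and Applications

PROOF OF LEMMA 5.1: On a fixed box in dimension $e$, the $C^\ell$ ball of radius $n$ has an $n^{-C}$-net in sup norm of log cardinality $O(n^{(C+1)e/\ell})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Choose $\ell$ so large that this is $O(J_0^{1/4}/\log n)$. Any fixed smooth function lies in the ball for large $n$.

In Design I, the unit balls of the $H^{r_j}$ are uniformly Hölder with some exponent $\beta>0$. Let $\tilde\Phi g=g_0+\sum_jg_j\circ\tilde\pi_j$, with $\tilde\pi$ ranging over an $n^{-1/\beta}$-net.

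In Design II, take the real part of (2.2) with $(\tilde\pi_j,\tilde b_j)$ in place of $(\pi_j,b_j)$, and use $\operatorname{Re}\tilde b_1(x,0)$ for $E[W|X=x]$. Put $c_j=\langle\xi\rangle^{a_j}b_j$, and define $\tilde c_j$ likewise. By the Cauchy–Schwarz inequality, the squared error of the $j$th term is at most a constant times

$$\sup_x\int\big|e^{i\xi'\pi_j}c_j-e^{i\xi'\tilde\pi_j}\tilde c_j\big|^2\langle\xi\rangle^{-2r_j}d\xi.$$

Since $2r_j>d$, setting $\tilde c_j=0$ for $|\xi|>n^C$ contributes $O(n^{-2})$ for a suitable $C$. The remaining frequencies are covered by $[-1,1]^d$ and $O(\log n)$ dyadic cubes whose sides are comparable to their distances from the origin. After rescaling each cube to unit size, (2.1) bounds $c_j$ uniformly in $C^\ell$. Use an $n^{-1}$-net for $c_j$ on each cube, and an $n^{-C-1}$-net for $\pi_j$.

In both designs the approximation error is $O(n^{-1})$. *Q.E.D.*

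Put $\varepsilon_i(h)=\rho(Z_i,h)-m(X_i,h)$ and $\varepsilon(h)=(\varepsilon_i(h))_{i\le n}$.

**LEMMA D.1.** *Let Assumptions 5.1 and 5.2 hold. Conditionally on $X_1,\dots,X_n$ and $\mathcal F_n$:*

*(1) $E\sup_h|\sum_i\alpha_i\varepsilon_i(h)|^2\lesssim\sum_i\alpha_i^2$ for all real weights $\alpha_i$;*

*(2) $E\max_{\tilde\Phi\in\mathcal F_n}\sup_h\|\bar A_j\varepsilon(h)\|\lesssim\delta_j$.*

PROOF OF LEMMA D.1: (1) Let $I$ be uniform on $\{1,\dots,n\}$, and let $Z'$ have the law of $Z$ given $X=X_I$. The functions

$$f_h(I,Z')=\alpha_I\{\rho(Z',h)-m(X_I,h)\}$$

have mean zero. Put $\bar\alpha^2=n^{-1}\sum_i\alpha_i^2$. By Assumption 5.1, these functions have an envelope of norm $\lesssim\bar\alpha$ and are covered by $\exp(C\epsilon^{-\nu})$ brackets of size $2\epsilon\bar\alpha$. For $n$ i.i.d. copies, (A3) gives

$$E\sup_h\Big|\sum_lf_h(I_l,Z_l')\Big|^2\lesssim\sum_i\alpha_i^2.$$

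Construct these copies by using $Z_i$ the first time index $i$ is drawn, and fresh variables at later draws. Given $Z_1,\dots,Z_n$, the sum has conditional mean $\{1-(1-1/n)^n\}\sum_i\alpha_i\varepsilon_i(h)$. The factor is at least $1-e^{-1}$, so Jensen's inequality proves (1).

(2) In an orthonormal basis of the range of $\Pi_j$, $\bar A_j$ is a $J_j\times n$ matrix with Euclidean operator norm at most $n^{-1/2}$. Put $S=\sup_h\|\bar A_j\varepsilon(h)\|$. Applying (1) to each row gives $ES^2\lesssim J_j/n$.

Write $S$ as a supremum over $h$ and unit vectors, and apply (A4). We have $\sigma^2\lesssim1/n$. Each column has norm at most $n^{-1/2}$, so by Assumption 5.1(i) the last norm in (A4) is $\lesssim n^{-1/2}(t+\log n)$. With $t=2+J_0^{1/4}$,

$$\|S\|_{L^t}\lesssim n^{-1/2}\big\{\sqrt{J_j}+t(t+\log n)\big\}\lesssim\delta_j.$$

Taking the maximum over $\mathcal F_n$ costs a factor $|\mathcal F_n|^{1/t}$, which is bounded. *Q.E.D.*

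PROOF OF THEOREM 5.1: Since $\rho(h_0)=\varepsilon(h_0)$, Lemma D.1 gives $Q_n(h_0)=O_P(1)$. Hence $Q_n(\hat h)=O_P(1)$. Put $\mathbf m=(m(X_i,\hat h))_{i\le n}=\rho(\hat h)-\varepsilon(\hat h)$. A second use of Lemma D.1 gives the last assertion of the theorem, and also

$$\max_{\tilde\Phi\in\mathcal F_n}\|\bar A_j\mathbf m\|=O_P(\delta_j). \tag{D.1}$$

From now on, let $\tilde\Phi$ attain the minimum in Assumption 5.2. Define the Hilbert norm $\mathcal N$ by

$$\mathcal N(g)^2=\|\tilde\Phi g\|_n^2+\delta_0^2\|g\|_{\mathbf G}^2.$$

By Theorem 4.1 or 4.2, $\|\Psi_jg_j\|\lesssim\|\Phi g\|_{L^2(P_X)}$ on $\mathbf G$. The functionals $g\mapsto\Phi g(x)$ are uniformly bounded because $r_j>d/2$. So (A5) applies with $\lambda_n=\delta_0^2$. Together with Assumption 5.2, it gives a sequence $\eta_n=O_P(1)$ such that, with probability approaching one,

$$\|\Psi_jg_j\|\le\eta_n\,\mathcal N(g)\quad\text{for all }g\in\mathbf G. \tag{D.2}$$

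For any $y$, $g$ and $f$, the normal equations give

$$\langle\hat g(y)-g,f\rangle_{\mathcal N}=\langle y-\tilde\Phi g,\tilde\Phi f\rangle_n-\delta_0^2\langle g,f\rangle_{\mathbf G}.$$

Therefore

$$\mathcal N(\hat g(y)-g)\le\|y-\tilde\Phi g\|_n+\delta_0\|g\|_{\mathbf G}. \tag{D.3}$$

Taking $g=0$ in (D.3) and using (D.2) shows that $\|A_j\|\le\eta_n$. So (D.1) implies $\|A_j\mathbf m\|=O_P(\delta_j)$.

Now take $y=\mathbf m$ and $g=g(\hat h-h_0)$. Then $\|g\|_{\mathbf G}$ is bounded, and

$$\|y-\tilde\Phi g\|_n\le O_P(\delta_0)+\sup_x|R(x,\hat h)|.$$

Finally,

$$\|\Psi_jg_j\|\le\|(I-\Pi_j)\Psi_jg_j\|+\|\Psi_j(\hat g_j(\mathbf m)-g_j)\|+\|A_j\mathbf m\|.$$

The first term is $O(J_j^{-r_j/d})=O(\delta_j)$ by (A1). The second is bounded by (D.2) and (D.3), and the third is $O_P(\delta_j)$. This proves (5.1). *Q.E.D.*

PROOF OF PROPOSITION 6.1: (1) Convexity of $\mathcal H^j$ gives $\omega_j(C\delta)\le C\omega_j(\delta)$ for $C\ge1$. Apply (5.1) with $R=0$.

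(2) Convolution with a probability law is a contraction on $H^{s_k}$, and Laplace convolution maps $H^{s_j}$ into $H^{s_j+2}$. So Design I applies.

To bracket $\mathcal H^k$, use sup-norm brackets on a cube of side $C\log(2/\epsilon)$ and the uniform bound outside it. The entropy is $O(\epsilon^{-d/s_k}\log^d(2/\epsilon))$. With Condition 6.1, this gives Assumption 5.1.

Let $g=S_j(\hat h_j-h_{0j})$, and let $c$ be its mean over $K_j$. Then $\hat h_j-h_{0j}-c=(1-\nabla^2)(g-c)$, and $g-c$ is bounded in $H^{s_j+2}(K_j)$. Sobolev interpolation on the box bounds the loss by a constant times $\|g-c\|_{L^2(K_j)}^{s_j/(s_j+2)}$. Now use (5.1).

(3) Assumption 5.1 follows from (A1) and Condition 6.1. Combine (5.1) with (A.1).

(4) No constant above depends on $h_0$, or on the error law except through $C_U$. This gives uniformity.

For the lower bound we use the reduction of Chen and Reiss (2011). Let $Y_0=E[h(Y)|X]+\varepsilon$, with $\varepsilon$ an independent standard normal variable, and vary only $h_j$. The mean restriction holds, and so does Condition 6.1 for large $C_U$. The Kullback–Leibler divergence between two such samples is $\lesssim n\|h_j-h_j'\|_{H^{-a_j}}^2$.

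Take $\psi=(\nabla^2)^\ell\psi_0\ne0$, with $\psi_0\in C_c^\infty((0,1)^d)$ and $2\ell>a_j$. Put $\lambda=n^{1/(2s_j+2a_j+d)}$ and

$$h^\vartheta(y)=c\lambda^{-s_j}\sum_i\vartheta_i\psi(\lambda y-i),\qquad\vartheta_i\in\{0,1\}.$$

The sum runs over $\asymp\lambda^d$ lattice cubes inside $K_j$. These functions have mean zero and lie in $\mathcal H^j$ for small $c$. Interpolation between $L^2$ and $H^{-2\ell}$ gives $\|h^\vartheta\|_{H^{-a_j}}\lesssim c\lambda^{-s_j-a_j}$. So the divergences are $\lesssim c^2\lambda^d$.

The Varshamov–Gilbert bound provides $\exp(c'\lambda^d)$ of these functions at mutual $L^2$ distance $\gtrsim c\lambda^{-s_j}=c\,\epsilon_{j,n}$, with $c'$ independent of $c$. For small $c$, Fano's inequality completes the proof (Tsybakov, 2009, Section 2.6). *Q.E.D.*

PROOF OF PROPOSITION 6.2: Put $e(h)=(\mu-\mu_0)^2+\sum_k\|h_k-h_{0k}\|_{L^2}^2$. By Condition 6.2(ii) and (iii),

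$$\sup_x|R(x,h)|\lesssim\sup_xE[\{h(Y)-h_0(Y)\}^2|X=x]\lesssim e(h). \tag{D.4}$$

(1) By (A.1), $e(h)\lesssim\|h-h_0\|_{\mathbf E}^{1+\eta}$ on $\mathcal H$, where $1+\eta=\min_k2s_k/r_k>1$. If $m(\cdot,h)=0$, then (4.1) and (D.4) give

$$\|h-h_0\|_{\mathbf E}\lesssim\|h-h_0\|_{\mathbf E}^{1+\eta}.$$

Since $\|h-h_0\|_{\mathbf E}^2\lesssim e(h)$, this forces $h=h_0$ when $e(h)$ is small.

(2) A sup-norm $\epsilon^2$-net of $\mathcal H$ yields brackets for the indicators of conditional size $O(\epsilon)$. So Assumption 5.1 holds with $\nu=2d/\min_ks_k<2$.

The closure of $\mathcal H$ is compact in sup norm, and $m$ is Lipschitz in that norm. By the uniform law of large numbers and the last assertion of Theorem 5.1, the continuous function

$$h\mapsto\sum_l2^{-l}\{E[p_l(X)m(X,h)]\}^2$$

is $o_P(1)$ at $\hat h$. By Condition 6.3 it vanishes only at $h_0$. Thus $\hat e=e(\hat h)=o_P(1)$.

By (5.1), (D.4) and (A.1),

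$$\|\hat h_j-h_{0j}\|_{L^2}\le O_P(1)\big(\epsilon_{j,n}+\hat e^{\,s_j/r_j}\big). \tag{D.5}$$

Condition 6.2 also gives $\sup_x|T_kh_k(x)|\lesssim\|h_k\|_{L^2}$ and $\inf_xE[W|X=x]>0$. The last assertion of Theorem 5.1 with $l=0$ then yields

$$|\hat\mu-\mu_0|\lesssim O_P(\delta_0)+\sum_k\|\hat h_k-h_{0k}\|_{L^2}+\hat e.$$

Square and add these bounds. Since $2s_k/r_k>1$ and $\hat e=o_P(1)$,

$$\hat e\le O_P\big(\max_k\epsilon_{k,n}^2\big)+o_P(1)\,\hat e.$$

So $\hat e=O_P(\max_k\epsilon_{k,n}^2)$, and (D.5) gives the stated rate.

The second term of that rate is $O(\epsilon_{j,n})$ whenever $\max_k\epsilon_{k,n}^2=O(\delta_j)$. If $s_k\ge a_k+d/2$, then $\epsilon_{k,n}^2\le n^{-1/2}\le\delta_j$. If all pairs $(s_k,a_k)$ are equal, the same conclusion follows from $s_k>a_k$. *Q.E.D.*

## REFERENCES

Blaschke, W. and G. Bol (1938). *Geometrie der Gewebe*. Springer.

Breiman, L. and J. Friedman (1985). Estimating Optimal Transformations for Multiple Regression and Correlation. *Journal of the American Statistical Association* **80**, 580–598.

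Caetano, C. and J. C. Escanciano (2021). Identifying Multiple Marginal Effects with a Single Instrument. *Econometric Theory* **37**, 464–494.

Chen, X., V. Chernozhukov, S. Lee and W. Newey (2014). Local Identification of Nonparametric and Semiparametric Models. *Econometrica* **82**, 785–809.

Chen, X. and T. Christensen (2018). Optimal Sup-norm Rates and Uniform Inference on Nonlinear Functionals of Nonparametric IV Regression. *Quantitative Economics* **9**, 39–84.

Chen, X. and D. Pouzo (2008). Estimation of Nonparametric Conditional Moment Models with Possibly Nonsmooth Moments. Cowles Foundation Discussion Paper 1650. Revised version in *Econometrica* **80** (2012), 277–321.

Chen, X. and M. Reiss (2011). On Rate Optimality for Ill-posed Inverse Problems in Econometrics. *Econometric Theory* **27**, 497–521.

Donnell, D., A. Buja and W. Stuetzle (1994). Analysis of Additive Dependencies and Concurvities Using Smallest Additive Principal Components. *Annals of Statistics* **22**, 1635–1668.

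Edmunds, D. and H. Triebel (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.

Giné, E., R. Latała and J. Zinn (2000). Exponential and Moment Inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser.

Gromov, M. (1986). *Partial Differential Relations*. Springer.

Hall, P. and J. Horowitz (2005). Nonparametric Methods for Inference in the Presence of Instrumental Variables. *Annals of Statistics* **33**, 2904–2929.

Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III*. Springer.

Horowitz, J. and S. Lee (2007). Nonparametric Instrumental Variables Estimation of a Quantile Regression Model. *Econometrica* **75**, 1191–1208.

Horowitz, J. and E. Mammen (2004). Nonparametric Estimation of an Additive Model with a Link Function. *Annals of Statistics* **32**, 2412–2443.

Huang, L., U. Khalil and N. Yıldız (2019). Identification and Estimation of a Triangular Model with Multiple Endogenous Variables and Insufficiently Many Instrumental Variables. *Journal of Econometrics* **208**, 346–366.

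Meunier, D., Z. Li, T. Christensen and A. Gretton (2024). Nonparametric Instrumental Regression via Kernel Methods is Minimax Optimal. arXiv:2411.19653.

Newey, W. and J. Powell (2003). Instrumental Variable Estimation of Nonparametric Models. *Econometrica* **71**, 1565–1578.

Ostrowski, A. (1920). Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift* **8**, 241–298.

Rudi, A., G. Canas and L. Rosasco (2013). On the Sample Complexity of Subspace Learning. *Advances in Neural Information Processing Systems* **26**.

Stone, C. (1985). Additive Regression and Other Nonparametric Models. *Annals of Statistics* **13**, 689–705.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tuy, H. (1983). An Inversion Formula for Cone-beam Reconstruction. *SIAM Journal on Applied Mathematics* **43**, 546–552.

van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

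Vitushkin, A. and G. Henkin (1967). Linear Superpositions of Functions. *Russian Mathematical Surveys* **22**, 77–125.

Wahl, M. (2014). A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components. arXiv:1403.1088.
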